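# Exact separation of mean and dispersion in proper dispersion models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a proper dispersion model the mean and the dispersion are orthogonal parameters. We ask when their separation is exact, in the sense that the residual deviance has a distribution free of the mean. We consider regular univariate models whose unit deviance is real-analytic and bounded away from zero off the diagonal. Such a model separates exactly in all samples with prior weights if and only if, up to a change of variable and of scale, it is a location model, the inverse Gaussian model, or the model on $(0,1)$ with deviance $(y-\mu)^2/\{y(1-y)\}$. The last model is not generated by a group, yet it has an exact ancillary statistic and an exact conditional distribution for the maximum likelihood estimator. This also holds for its version on a simplex of any dimension. Under the same conditions, and for links onto the real line, separation is exact in all regression designs only for location models on the line with the variance-stabilizing link.

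**MSC 2020 subject classifications:** Primary 62E10; secondary 62E15, 62J12.

**Keywords and phrases:** Ancillary statistic, Bartlett correction, Fisher-orthogonality, proper dispersion models, residual deviance, simplex distribution.

## 1. Introduction

### 1.1. From orthogonality to exact separation

Antoniadis, Gijbels, Lambert-Lacroix and Poggi [1] base joint estimation and variable selection for mean and dispersion on proper dispersion models. Two properties make this class attractive. The unit deviance $d(Y,\mu)$ has a distribution free of $\mu$, so it can serve as the response in a submodel for the dispersion. Moreover, the two parameters are orthogonal in the sense of [6].

In practice the deviances are evaluated at a fitted mean. Orthogonality controls the effect of this substitution only to first order, and adjusted likelihoods such as those of [15] are in general approximate. This leads to our question: *for which proper dispersion models does the total deviance still have a distribution free of the mean after the mean has been fitted?* In such a model the mean is no nuisance for inference on the dispersion, whatever the sample size.

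Two sufficient conditions are classical. Location models have the property by invariance [8], and the inverse Gaussian model has it by a theorem of Tweedie [16]. The converse results that we know of concern exponential families. The closest is that the normal, gamma and inverse Gaussian models are the only proper exponential dispersion models ([7], [4], and Theorem 5.6 of [9]). See [2] for a recent characterization of the same three families by exact tests. An exponential dispersion model is determined by one function of one variable. In a general proper dispersion model the unknown is a function of two variables, and no sufficient statistic of fixed dimension need exist.

### 1.2. Exact separation in joint mean and dispersion modelling

Our contributions are the following.

(i) For analytic deviances that are bounded away from zero off the diagonal, we find all regular proper dispersion models that separate exactly in weighted samples. There is precisely one beyond the classical cases. It is enough to assume that the *expected* residual deviance is free of the mean in samples with two distinct weights.

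(ii) The extra model is one of those introduced by Barndorff-Nielsen and Jørgensen [3], though not the standard simplex model used in [1]. We give its exact conditional inference in any dimension. It solves a problem of the Nile type (see [10]) without an underlying group.

(iii) Under the same conditions we find all models, and all links onto the real line, that separate exactly in every regression design.

Section 2 fixes the framework. Section 3 states the results and Section 4 proves them. Section 5 discusses what remains open, and the Appendix lists the regularity conditions.

## 2. Proper dispersion models, and the residual deviance

### 2.1. Brief review on proper dispersion models

Let $\Omega$ be an open interval. A regular unit deviance is a smooth function $d$ on $\Omega\times\Omega$ that vanishes on the diagonal, is positive elsewhere, and satisfies $d_{\mu\mu}(\mu,\mu)=2/V(\mu)>0$. It defines a regular proper dispersion model $\mathrm{PD}(\mu,\phi)$ if, for some function $c$,

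$$f(y;\mu,\phi)=c(\phi)\,V(y)^{-1/2}\exp\{-d(y,\mu)/(2\phi)\}$$

is a density on $\Omega$ for all $\mu\in\Omega$ and $\phi>0$. As in [1] we call $\mu$ the mean, although it need not equal $\mathbb E(Y)$. Two models are *equivalent* if $d_2(\chi(y),\chi(\mu))=C\,d_1(y,\mu)$ for a diffeomorphism $\chi$ and a constant $C>0$.

The transformation $x=\int V(y)^{-1/2}dy$, applied to both arguments, maps $\Omega$ onto an interval $I$. We call this the *stabilized scale*, and in it we write $u=d/2$ and $\lambda=1/\phi$. Then $u_{xx}=u_{\mu\mu}=-u_{x\mu}=1$ on the diagonal, and the density is $e^{-\lambda u(x,\mu)}/F(\lambda)$, where

$$F(\lambda)=\int_I e^{-\lambda u(x,\mu)}\,dx\quad\text{is free of }\mu. \tag{2.1}$$

By uniqueness of Laplace transforms, the law of $d(Y,\mu)$ is free of $\mu$.

### 2.2. The residual deviance

Let $Y_i\sim\mathrm{PD}(\mu,\phi/w_i)$, $i=1,\dots,n$, be independent, with known prior weights $w_i>0$. Put

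$$T=\sum_i w_i\,d(Y_i,\mu),\qquad D=\inf_{\nu\in\Omega}\sum_i w_i\,d(Y_i,\nu),\qquad W=\frac{T-D}{2\phi}.$$

Thus $D$ is the residual deviance and $W$ is the log-likelihood ratio for $\mu$. Up to a constant, the profile log-likelihood for $\phi$ is $\sum_i\ln c(\phi/w_i)-D/(2\phi)$, so it depends on the data only through $D$. Since $\mathbb E(T)$ is free of $\mu$, the expectations of $W$ and of $D$ are either both free of $\mu$ or both not.

### 2.3. Three kinds of models

A *location model* has $u(x,\mu)=U(x-\mu)$ in the stabilized scale, where either $I=\mathbb R$, or $I$ is bounded and $U$ has period $|I|$. The normal, gamma and lognormal models are of the first type, and the von Mises model is of the second.

The *inverse Gaussian model* has $d(y,\mu)=(y-\mu)^2/(y\mu^2)$ on $(0,\infty)$. Under $y\mapsto1/y$ it is equivalent to the model with deviance $(y-\mu)^2/y$.

The *model $S^+$* has

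$$d(y,\mu)=\frac{(y-\mu)^2}{y(1-y)},\qquad V(y)=y(1-y),\qquad \Omega=(0,1).$$

More generally, let $\Pi$ be the Dirichlet$(\frac12,\dots,\frac12)$ law on the open simplex of probability vectors of length $k\ge2$. Let $S^+_k(\mu,\lambda)$ be the law with $\Pi$-density proportional to $e^{-\lambda d(y,\mu)/2}$, where

$$d(y,\mu)=\sum_{j=1}^k\frac{(y_j-\mu_j)^2}{y_j}=\sum_{j=1}^k\frac{\mu_j^2}{y_j}-1 .$$

For $k=2$ this is $S^+$. These laws arise in [3] by conditioning reciprocal inverse Gaussian variables on their sum. Their normalizing constant $F_k(\lambda)$ is free of $\mu$; see (4.1) below.

## 3. Theoretical results

The first theorem answers the question for a common mean.

**Theorem 3.1.** *For a regular proper dispersion model satisfying Conditions 1 and 2 of the Appendix, the following are equivalent.*

1. *The law of $D$ is free of $\mu$, for all $n$, all weights and all $\phi$.*
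2. *The law of $W$ is free of $\mu$, for all $n$, all weights and all $\phi$.*
3. *There is a weight $w\ne1$ with the following property. For every sample with weights in $\{1,w\}$, all $\mu,\mu'\in\Omega$ and all $r$, we have $\mathbb E_\mu(D)-\mathbb E_{\mu'}(D)=O(\phi^r)$ as $\phi\to0$.*
4. *The model is equivalent to a location model, to the inverse Gaussian model, or to $S^+$.*

The second theorem describes the exceptional model.

**Theorem 3.2.** *Let $Y_i\sim S_k^+(\mu,\lambda_i)$, $i=1,\dots,n$, be independent, with known $\lambda_i>0$. Put*

$$\Lambda=\sum_i\lambda_i,\qquad H_j=\sum_i\frac{\lambda_i}{Y_{ij}},\qquad L=\Big(\sum_j\frac1{H_j}\Big)^{-1},\qquad \widehat\mu_j=\frac{L}{H_j}.$$

*Then $\widehat\mu$ is the maximum likelihood estimator, $\min_\nu\sum_i\lambda_id(Y_i,\nu)=L-\Lambda$, and $(\widehat\mu,L)$ is sufficient. The law of $L$ is free of $\mu$, and*

$$\widehat\mu\mid L\ \sim\ S_k^+(\mu,L).$$

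For the third theorem let $g(\mu_i)=\mathbf x_i^T\boldsymbol\beta$, and define $D$ by taking the infimum over $\boldsymbol\beta$. Designs need not contain an intercept.

**Theorem 3.3.** *Assume Conditions 1 and 2, and let the link $g$ be a smooth diffeomorphism of $\Omega$ onto $\mathbb R$. The law of $D$ is free of $\boldsymbol\beta$ for all designs, weights and $\phi$ if and only if the model is a location model with $I=\mathbb R$ and $g$ is an affine function of $\int V^{-1/2}$.*

**Remark 3.1.** Of the six models in Table 1 of [1], the simplex model is the only one that fails the criterion of Theorem 3.1. Its stabilized interval is $\mathbb R$, so among the listed models it could only be a location model on the line. But as $y\to0$ we have $x\sim-2y^{-1/2}$ and $d(y,\mu)/x^2\to1/\{4(1-\mu)^2\}$. In a location model this limit could not depend on $\mu$. Multiplying the simplex deviance by $\mu^2(1-\mu)^2$ gives the deviance of $S^+$.

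**Remark 3.2.** Suppose the data fall into groups, each with its own unpenalized mean, and the dispersion follows a regression with parameter $\boldsymbol\gamma$ on group-level covariates. The profile likelihood for $\boldsymbol\gamma$ depends on the data only through the residual deviances of the groups. For the models in Theorem 3.1, every penalized profile likelihood estimator of $\boldsymbol\gamma$, and the set of covariates it selects, therefore has a law exactly free of the means.

**Remark 3.3.** Theorem 3.2 has the same form as the classical result for von Mises–Fisher samples given the resultant length, which is extended to other transformation models in [17]. For fixed $\lambda$, however, $S^+$ is not generated by a group acting smoothly and transitively on $\mu$. In such a family the absolute skewness of the score would be constant.

To see that it is not, use the stabilized scale $y=(1-\cos x)/2$. There $u=(\cos\mu-\cos x)^2/(2\sin^2x)$ and $u_{\mu\mu}=1+2u+3u_\mu\cot\mu$. The information $\iota=\lambda\{1+2\mathbb E(u)\}$ is free of $\mu$, and $\mathbb E(uu_\mu)=0$. The Bartlett identities then give the skewness $-6\iota^{-1/2}\cot\mu$.

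## 4. Proofs

### 4.1. The exceptional model

*Proof of Theorem 3.2.* We use an identity of Cambanis, Keener and Simons [5]; see also [12]. If $Y\sim\Pi$ and $t_j>0$, then

$$\sum_j\frac{t_j^2}{Y_j}\ \overset{d}{=}\ \frac{(\sum_jt_j)^2}{Y_1}. \tag{4.1}$$

Indeed, write $Y_j=Z_j^2/S$, where the $Z_j$ are independent standard normal and $S=\sum_j Z_j^2$ is independent of $Y$. Since $Z_j^{-2}$ is $\frac12$-stable, the two sides of (4.1) have the same law after division by $S$. They therefore have the same negative moments, and these determine their laws.

Direct substitution gives

$$\sum_i\lambda_i\,d(Y_i,\mu)=\sum_j\mu_j^2H_j-\Lambda=L-\Lambda+L\,d(\widehat\mu,\mu). \tag{4.2}$$

This proves the statements on maximum likelihood and sufficiency, and shows that $L\ge\Lambda$.

Now let the $Y_i$ be independent with law $\Pi$. We claim that $L$ and $\widehat\mu$ are independent and that $\widehat\mu\sim\Pi$. This is a form of weak stability in the sense of [14]. Applying (4.1) to each $Y_i$ gives

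$$L\sum_j t_j^2/\widehat\mu_j=\sum_jt_j^2H_j\ \overset d=\ \Big(\sum_jt_j\Big)^2H_1 .$$

For an integer $r\ge1$ put $\nu_r(A)=\mathbb E(L^{-r};\widehat\mu\in A)$. Then $\int(\sum_jt_j^2/b_j)^{-r}\nu_r(db)$ is a constant multiple of $(\sum_j t_j)^{-2r}$. By (4.1), the same is true with $\Pi$ in place of $\nu_r$.

For a finite measure $\nu$ on the simplex, consider the image of $v^{r-1}dv\,\nu(db)$ under the bijection $(v,b)\mapsto(v/b_1,\dots,v/b_k)$ onto $(0,\infty)^k$. Its Laplace transform at $(s_1,\dots,s_k)$ is $\Gamma(r)\int(\sum_js_j/b_j)^{-r}\nu(db)$. Hence these integrals determine $\nu$, and $\nu_r=\mathbb E(L^{-r})\,\Pi$ for every $r\geq1$. As $1/L$ is positive and bounded, the claim follows.

Let $\rho$ be the law of $L$ under $\Pi^{\otimes n}$. By (4.2), the law of $(L,\widehat\mu)$ under the model is

$$\prod_iF_k(\lambda_i)^{-1}\;e^{-(L-\Lambda)/2}\rho(dL)\;e^{-L\,d(\widehat\mu,\mu)/2}\,\Pi(d\widehat\mu).$$

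The last factor has total mass $F_k(L)$, which is free of $\mu$. The two remaining assertions follow. ∎

### 4.2. Poles of the Bartlett coefficients

The necessity proofs rest on one observation. With two groups of observations, the terms in the expansion of $\mathbb E(W)$ are rational functions of the group sizes. Their only possible pole lies where the total information vanishes. If the terms do not depend on the parameter, that pole cannot move.

We work in the stabilized scale. Group $j\in\{1,2\}$ has $N_j\ge1$ observations, with precision $w_j\lambda$ and mean $h_j(\theta)$. Here $h_j$ is a smooth diffeomorphism from an open interval onto $I$. Let $\ell$ be minus the sum of the $u$'s weighted by their precisions, and let $\ell_r$ be its $r$th derivative at the true value $\theta$. Then $W=\sup\ell-\ell(\theta)$.

We multiply the density of each observation by a smooth cut-off, equal to one near its mean, and renormalize. By Condition 2 and the bound $0\le W\le-\ell(\theta)$, this changes $\mathbb E(W)$ by an exponentially small amount as $\lambda\to\infty$. If the support is small enough, Condition 2 also shows that the supremum of $\ell$ is attained at the unique critical point near $\theta$.

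Let $\kappa_{r_1\cdots r_m}$ be the joint cumulant of $\ell_{r_1},\dots,\ell_{r_m}$. By Laplace's method for the cumulant generating function, it has an asymptotic series in $\lambda\,\mathbb R[[1/\lambda]]$ with coefficients smooth in $\theta$. We identify each cumulant with its series, an element of the field $\mathbb F=\mathbb R((1/\lambda))$. Put

$$\iota=\kappa_{11},\qquad\xi=\kappa_{12},\qquad\zeta=\kappa_3 .$$

Differentiating (2.1) gives the Bartlett identities in $\mathbb F$:

$$\kappa_1=0,\qquad\kappa_2=-\iota,\qquad\kappa_{111}=-\zeta-3\xi,\qquad\partial_\theta\iota=-\xi-\zeta. \tag{4.3}$$

Every cumulant is linear in $(N_1,N_2)$. We write $\iota=N_1\iota_1+N_2\iota_2$, and similarly for $\xi$ and $\zeta$. The leading term of $\iota_j$ is $w_jh_j'(\theta)^2\lambda$.

The expansion in the next lemma is of the kind introduced by Lawley [11], and $2B_1$ is the usual Bartlett correction [13]. We need only the most singular parts of its first two terms.

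**Lemma 4.1.** *As $\lambda\to\infty$, $\mathbb E(W)\sim\frac12+\sum_{k\ge1}B_k$. Here $B_k$ is homogeneous of degree $-k$ in the cumulants, and*

$$B_k=\iota^{-3k}\{Q_k(\xi,\zeta)+\iota P_k\},$$

*where $Q_k$ is a universal form and $P_k$ is a universal polynomial in the cumulants. The first two forms are*

$$Q_1=\xi^2+\xi\zeta+\tfrac5{24}\zeta^2,\qquad Q_2=\tfrac5{16}\,\zeta(2\xi+\zeta)(4\xi+\zeta)(4\xi+3\zeta).$$

*Their only common zero in $\mathbb F^2$ is $(0,0)$.*

*Proof.* Solve the likelihood equation by Taylor expansion, and expand $W$ in the centred variables $\ell_r-\kappa_r$. These are $O(\lambda^{1/2})$ in every $L^p$, so truncation after degree $M$ leaves a remainder with expectation $O(\lambda^{(1-M)/2})$.

Express the moments in cumulants and use $\kappa_1=0$ and $\kappa_{11}=-\kappa_2=\iota$. We obtain monomials $\kappa_{A_1}\cdots\kappa_{A_v}\iota^{-r}$ in which each multi-index $A_j$ has sum at least 3. Since $W$ is invariant under rescaling of $\theta$, these sums add up to $2r$.

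Let $B_k$ collect the monomials with $r-v=k$. They are $O(\lambda^{-k})$. From $2r\ge3v$ we get $r\le3k$, with equality exactly when every factor is $\xi$, $\zeta$ or $\kappa_{111}$. This gives the stated form of $B_k$.

To compute $Q_k$ we may therefore put $\iota=1$ and set all cumulants with index sum at least 4 equal to zero. Then $\ell$ is a cubic polynomial with $\ell_3=\zeta$. With $J=-\ell_2$,

$$W=\frac{\ell_1^2}{2J}+\frac{\zeta\ell_1^3}{6J^3}+\frac{\zeta^2\ell_1^4}{8J^5}+\frac{\zeta^3\ell_1^5}{8J^7}+\frac{7\zeta^4\ell_1^6}{48J^9}+O(\zeta^5).$$

Write $\kappa=\kappa_{111}$. The formal cumulant generating function of $(\ell_1,1-J)$ is $\alpha^2/2+\kappa\alpha^3/6+\xi\alpha\beta$. Hence

$$\mathbb E(\ell_1^aJ^{-c})=\sum_{b=0}^a\binom ab\,c(c+1)\cdots(c+b-1)\,\xi^b\,\mathbb E(\ell_1^{a-b}).$$

The moments of $\ell_1$ of orders $0,\dots,6$ are $1,\,0,\,1,\,\kappa,\,3,\,10\kappa,\,15+10\kappa^2$. Keeping terms of degree at most four in $(\xi,\zeta,\kappa)$, we find

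$$\mathbb E(W)=\tfrac12(1+2\xi^2)+\tfrac{\zeta}6(\kappa+9\xi+60\xi^3)+\tfrac{\zeta^2}8(3+20\kappa\xi+180\xi^2)+\tfrac{\zeta^3}8(10\kappa+105\xi)+\tfrac{35}{16}\zeta^4 .$$

Substitute $\kappa=-\zeta-3\xi$. The quadratic part is $Q_1$, and the quartic part is

$$10\xi^3\zeta+15\xi^2\zeta^2+\tfrac{55}8\xi\zeta^3+\tfrac{15}{16}\zeta^4=Q_2 .$$

Finally, $Q_1=(\xi+\zeta/2)^2-\zeta^2/24$ vanishes at no nonzero root of the four linear factors of $Q_2$. ∎

**Lemma 4.2.** *Suppose that the asymptotic series of $\mathbb E(W)$ is free of $\theta$ for all $N_1,N_2\ge1$. Then $\iota_1/\iota_2$ is free of $\theta$. If $\iota_1$ and $\iota_2$ are both free of $\theta$, then so is $\xi_1/\iota_1-\xi_2/\iota_2$.*

*Proof.* Multiplying both group sizes by a positive integer $r$ multiplies $B_k$ by $r^{-k}$. Each coefficient of the series of $\mathbb E(W)$ is thus a polynomial in $1/r$, and it follows that each $B_k$ is free of $\theta$. This holds at all pairs of positive integers. It therefore holds for $B_k$ as a rational function of $(N_1,N_2)$ over $\mathbb F$.

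Consider the point $N^*=(1/\iota_1,-1/\iota_2)\in\mathbb F^2$, which depends on $\theta$. At this point $\iota=0$, and $\xi$ and $\zeta$ take the values

$$\xi^*=\xi_1/\iota_1-\xi_2/\iota_2,\qquad\zeta^*=\zeta_1/\iota_1-\zeta_2/\iota_2 .$$

Suppose that $\iota_1/\iota_2$ is not constant. Given any $\theta$, choose $\theta'$ at which this ratio has a different value. Clear the denominators in $B_k(\theta)=B_k(\theta')$ and evaluate at $N^*(\theta)$, where $\iota(\theta)=0\ne\iota(\theta')$. We get $Q_k(\xi^*,\zeta^*)=0$ at $\theta$, for $k=1,2$. By Lemma 4.1, $\xi^*=\zeta^*=0$ at every $\theta$. Now (4.3) gives

$$\partial_\theta(\iota_1/\iota_2)=-(\xi^*+\zeta^*)\,\iota_1/\iota_2=0,$$

a contradiction.

If $\iota_1$ and $\iota_2$ are constant, then $N^*$ is constant and $\zeta^*=-\xi^*$. The polynomial $\iota^3B_1$ is free of $\theta$, and its value at $N^*$ is $\frac5{24}(\xi^*)^2$. So $\xi^*$ is constant up to sign. It is constant because its coefficients are continuous in $\theta$. ∎

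### 4.3. Expansions along the level sets of the deviance

Near the diagonal, $z=\operatorname{sign}(x-\mu)\sqrt{2u}$ is an analytic coordinate. Put $t=u=z^2/2$ and $s=-u_\mu=z+O(z^2)$. Every analytic function near the diagonal can be written uniquely as $A+Bs$, where $A$ and $B$ are power series in $t$ with coefficients analytic in $\mu$. Define four such series by

$$s^2=e+2ms,\qquad u_{\mu\mu}=q+ps. \tag{4.4}$$

Then $e=2t+O(t^2)$, $m=O(t)$ and $q=1+O(t)$.

A prime will denote the derivative in $\mu$ at fixed $t$. At fixed $x$, the derivative in $\mu$ of a series $A$ is $A'-sA_t$, and that of $s$ is $-q-ps$. Differentiate the first equation in (4.4) in this way and compare the components along $1$ and $s$. This gives

$$e'=2e(m_t-p)+2mq, \tag{4.5}$$

$$m'=2mm_t-pm+\tfrac12e_t-q. \tag{4.6}$$

For a function $G$ near the diagonal, let $\mathcal M[G]$ be the sum of $G/|u_x|$ over the two nearby solutions of $u=t$. It is $t^{-1/2}$ times a power series in $t$. Let $\mathcal L$ denote the termwise Laplace transform in $t$, which is injective. By Watson's lemma, $F\,\mathbb E(G)\sim\mathcal L\mathcal M[G]$ for one observation with precision $\lambda$.

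By (2.1), $M_0=\mathcal M[1]$ is free of $\mu$. Since $\mathbb E(s)=0$, we have $\mathcal M[s]=0$, and so $\mathcal M[A+Bs]=AM_0$. Put $M=eM_0$, which is of exact order $t^{1/2}$. For one observation with precision $\lambda$ and parameter $\mu$ we obtain

$$\iota_1=\lambda^2\mathcal L(M)/F,\qquad\xi_1=-\lambda^2\mathcal L(pM)/F. \tag{4.7}$$

The identity $\lambda\mathbb E(s^2)=\mathbb E(u_{\mu\mu})$ becomes

$$M_t=qM_0=qM/e. \tag{4.8}$$

### 4.4. The classification

*Proof of Theorem 3.1.* **4 ⇒ 1.** In a location model $D$ is invariant under a common shift of the observations, taken modulo the period if there is one. For $S^+$, apply Theorem 3.2 with $\lambda_i=w_i/\phi$.

For the inverse Gaussian model we recall the classical argument. With $w_+=\sum_i w_i$, the weighted mean $\bar Y$ has law $\mathrm{PD}(\mu,\phi/w_+)$, and $T=D+w_+d(\bar Y,\mu)$. Given $\bar Y$, the density of the sample is $\phi^{-(n-1)/2}e^{-D/(2\phi)}$ times a factor free of both parameters. Hence $D/\phi\sim\chi^2_{n-1}$.

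**1 ⇒ 2 ⇒ 3.** For bounded $\psi\ge0$, the integral $\int\psi(D)e^{-T/(2\phi)}dx_1\cdots dx_n$ is free of $\mu$ for every $\phi$. By uniqueness of Laplace transforms, the joint law of $(D,T)$ is free of $\mu$, and so is the law of $W$. The second implication follows from Section 2.2.

**3 ⇒ 4.** We proceed in four steps.

*Step 1: consequences of Lemma 4.2.* Take $\theta=\mu$, $h_1=h_2=\mathrm{id}$, and weights $1$ and $w$. Then $\iota_2(\lambda)=\iota_1(w\lambda)$ and $\xi_2(\lambda)=\xi_1(w\lambda)$. Write $\ln(\iota_1/\lambda)=\sum_{k\ge1}g_k(\mu)\lambda^{-k}$. By the first part of Lemma 4.2, each $(1-w^{-k})g_k$ is constant. Hence $\iota_1$ and $\iota_2$ are free of $\mu$. In the same way, the second part shows that all coefficients of $\xi_1/\iota_1$ are free of $\mu$, except possibly the constant term.

By (4.7) and (4.8), it follows that $M$, $e$ and $q$ are free of $\mu$, and that

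$$p=3a(\mu)+\tilde p(t),\qquad\tilde p(0)=0,$$

for an analytic function $a$ on $I$.

Since $e'=0$, equations (4.5) and (4.8) give $(mM)_t=pM$. Therefore

$$m=a(\mu)\,\bar m(t)+\tilde m(t),\qquad(\bar mM)_t=3M,\qquad(\tilde mM)_t=\tilde pM,$$

where $\bar m=2t+O(t^2)$ and $\tilde m=O(t^2)$. The coefficient of $t$ in (4.6) now reads

$$a'=a^2-K \tag{4.9}$$

for a constant $K$.

*Step 2: constant $a$.* In this case both $e$ and $m$ are free of $\mu$. By (4.4), $s=S(z)$ for one analytic function $S$. So $z$ solves the autonomous equation $z_\mu=-S(z)/z$ with $z=0$ at $\mu=x$. Thus $u_x+u_\mu=0$ near the diagonal, and on all of $I\times I$ by Condition 1. That is, $u=U(x-\mu)$.

Differentiate (2.1) in $\mu$. If $I$ is a half-line, the derivative is nonzero, which is impossible. If $I=(0,\omega)$, we get $U(\omega-\mu)=U(-\mu)$, so $U$ has period $\omega$. Hence the model is a location model.

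*Step 3: nonconstant $a$.* By (4.9), equation (4.6) becomes

$$(a^2-K)\bar m=2(a\bar m+\tilde m)(a\bar m_t+\tilde m_t)-(3a+\tilde p)(a\bar m+\tilde m)+\tfrac12e_t-q .$$

The function $a$ takes an interval of values, so we may compare powers of $a$.

- The coefficient of $a^2$ gives $\bar m=2\bar m\bar m_t-3\bar m$, so $\bar m=2t$. From $(\bar mM)_t=3M$ we get $M_t/M=1/(2t)$. Hence $e=2tq$ and $\tilde p=\tilde m_t+\tilde m/(2t)$.
- The coefficient of $a$ gives $0=4(t\tilde m)_t-3\tilde m-2t\tilde p=2t\tilde m_t$. Hence $\tilde m=\tilde p=0$.
- The remaining terms give $-2Kt=tq_t$. Hence $q=1-2Kt$.

By (4.4) and Condition 1, we conclude that

$$u_{\mu\mu}+3a(\mu)u_\mu+2Ku=1\quad\text{on }I\times I. \tag{4.10}$$

Put $\sigma=\exp(-\int a)$, so that $\sigma''=K\sigma$ by (4.9). Introduce the coordinate $y(x)=\int\sigma$, and define $R$ by $R(y(x))=\sigma(x)^2$. Then $R_y=2\sigma'$ and $R_{yy}=2K$, so $R$ is a polynomial of degree at most two.

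Let $\Delta=y(x)-y(\mu)$ and $v=\Delta^2/\{2\sigma(x)^2\}$. Then

$$\sigma(x)^2\,(v_{\mu\mu}+3av_\mu+2Kv)=\sigma(\mu)^2+2\sigma'(\mu)\Delta+K\Delta^2=R(y(x))=\sigma(x)^2 .$$

So $u(x,\cdot)$ and $v(x,\cdot)$ solve the same linear equation (4.10). Both vanish at $\mu=x$ together with their first derivatives, so they coincide. In the coordinate $y$ we have

$$d(y,\mu)=\frac{(y-\mu)^2}{R(y)},\qquad V=R>0\ \text{ on an interval }\Omega .$$

*Step 4: the interval.* If $\deg R=2$, then $\Omega$ is bounded. Otherwise $d(\cdot,\mu)$ would be bounded at infinity while $\int R^{-1/2}$ diverges there, contradicting (2.1).

Next, $R$ vanishes at every finite endpoint $y_0$ of $\Omega$. Suppose instead that $R(y_0)>0$. By dominated convergence, the integral $\int_\Omega R^{-1/2}e^{-\lambda d/2}dy$ keeps its value $F(\lambda)$ at $\mu=y_0$. As $\lambda\to\infty$, Laplace's method gives the equivalent $\sqrt{2\pi/\lambda}$ at an interior $\mu$, but only half of this at $y_0$. This is a contradiction.

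Up to an affine change of $y$ and a constant factor, three cases remain:

- $R=1$ on $\mathbb R$, the normal model;
- $R=y$ on $(0,\infty)$, equivalent to the inverse Gaussian model;
- $R=y(1-y)$ on $(0,1)$, the model $S^+$. ∎

*Proof of Theorem 3.3.* For a location model on the line with this link, $D$ is invariant under adding $\mathbf x_i^T\boldsymbol\beta$ to the $i$th linked response. This proves sufficiency.

For necessity, let $h:\mathbb R\to I$ be the inverse link in the stabilized scale. Use a single covariate with values 1 and 2, so that $h_1(\theta)=h(\theta)$ and $h_2(\theta)=h(2\theta)$. By Lemma 4.2, the leading coefficient of $\iota_1/\iota_2$ is constant. Hence $h'(2\theta)/h'(\theta)$ is constant, and its value at $\theta=0$ is one. Iterating gives $h'(\theta)=h'(2^{-r}\theta)\to h'(0)$. So $h$ is affine and $I=\mathbb R$.

The designs with only an intercept show that statement 1 of Theorem 3.1 holds. The stabilized interval is a half-line for the inverse Gaussian model, and it is bounded for $S^+$ and for the periodic location models. Only location models on the line remain. ∎

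## 5. Further extensions and discussion

### 5.1. Inference for proportions

Under $\Pi$, (4.1) shows that $1/\{1+d(Y,\mu)\}$ has the Beta$(\frac12,\frac{k-1}2)$ law. Together with Theorem 3.2, this gives confidence regions $\{\mu:d(\widehat\mu,\mu)\le r(L)^2\}$ with exact conditional coverage when the precisions are known. For $k=2$, the radius $r(L)$ is a quantile of the density proportional to $e^{-Lv^2/2}/(1+v^2)$ on $v>0$. When the common factor $\phi$ is unknown, the law of $D$ can be simulated at any one value of $\mu$ to give exact tests for $\phi$.

### 5.2. Open problems

Our necessity proof uses two distinct weights, which is natural when the dispersion varies between observations. We do not know whether the list in Theorem 3.1 grows if exact separation is required only for identically distributed samples. Analyticity is used to pass from expansions along the diagonal to the whole deviance, and we have not treated deviances that are merely smooth. Finally, Theorem 3.2 gives examples in every dimension, but the multivariate classification remains open.

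## Appendix: Regularity conditions

**Conditions**

1. The unit deviance $d$ is real-analytic on $\Omega\times\Omega$.
2. For every $\mu\in\Omega$ and every neighbourhood $O$ of $\mu$, there are a neighbourhood $O'$ of $\mu$ and an $\varepsilon>0$ such that $d(y,y')\ge\varepsilon$ and $d(y',y)\ge\varepsilon$ whenever $y\in O'$ and $y'\in\Omega\setminus O$.

Both conditions hold for $S^+$ and for the six models in Table 1 of [1], with the von Mises model taken on $(0,2\pi)$.
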